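# A CONVERGENT METHOD OF PURE TUY CUTS FOR STRICTLY FEASIBLE REVERSE CONVEX PROGRAMS IN AT MOST FOUR VARIABLES

Claude

*Autonomous unpublished manuscript*

A Tuy cut removes from a polytope a vertex which violates a reverse convex constraint. Cuts made at the optimal vertex are known to fail on some problems.

We consider linear programs over a polytope with an additional reverse convex constraint, at most four variables and a strictly feasible point. We prove that a suitable choice of vertices and bases makes the polytopes converge to the convex hull of the feasible set. No cut is modified or deleted, and there is no branching. The case of five or more variables remains open.

## 1. INTRODUCTION

We study the problem

$$\text{(R)}\qquad \text{Min } f(x)\quad\text{s.t.}\quad x\in S,\quad g(x)\ge 0,$$

where $f$ is linear, $g:R^n\to R$ is convex and $S$ is a polytope. Put $D=\{g<0\}$ and $F=S\setminus D$.

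The simplest approach to (R) is to choose a vertex lying in $D$, prolong its edges to the boundary of $D$, cut along the hyperplane through the points obtained, and repeat. The cut is due to Tuy [12] (see also Balas [1]), and Hillestad and Jacobsen [5] applied it to reverse convex programs. Muu [9] recorded the convergence of such methods as an open question, and obtained convergence by combining the cuts with the splitting of cones. Gurlitz and Jacobsen [4] later showed that cutting at the optimal vertex need not converge. The convergent cutting methods known to us assume that the cuts stay deep [6], add cuts of another kind [3], or change the cone from which the cut is derived [10]. For related recent work see [11].

This leaves open whether the fault lies with the cuts or with the choice of vertices. We show that it lies with the choice of vertices *when $n\le4$ and $\operatorname{co}F$ has an interior point*. The second condition holds if $S$ has an interior point and $g$ is positive somewhere on $S$.

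This falls short of a complete answer. We do not treat $n\ge5$. Nor do we treat $F=\emptyset$, which would be needed for the finiteness of Tuy's method for concave minimization in four variables. Our selection rule is not intended for computation.

The difficulty is that a polytope with $N$ facets in $R^4$ may have about $N^2$ vertices. Counting them guarantees only a cut of depth of order $N^{-2}$, and such depths have a finite sum. We therefore use shallow cuts to prepare vertices which give deep ones. The main step is an alternative: a cut made on a two-dimensional face is either much stronger than its predecessors, or it reveals a corner from which a much stronger cut can be prepared.

## 2. DESCRIPTION OF THE METHOD

A *constraint* is an affine function $s$, standing for $s\ge0$. The current polytope is $P$, and $B(y,r)$ denotes an open ball. A *basis* at $v\in P$ consists of $n$ constraints $s_i$ which vanish at $v$ and have independent gradients. It is *optimal for* $u$ if $u$ lies in the cone of these gradients, its *normal cone*.

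Let $e_i$ be the unit edge vectors of the cone $\{s_1\ge0,\dots,s_n\ge0\}$ and write $y=v+\sum\lambda_i(y)e_i$. Then $\lambda_i$ is a positive multiple of $s_i$. For $v\in D$ the *Tuy cut* is

$$\ell=\sum_i\lambda_i/t_i-1,\qquad t_i=\sup\{t:v+te_i\in D\}.\tag{2.1}$$

It is nonnegative on $F$, and $v$ minimizes it on $P$. Adding such a cut is our only operation.

The method treats in turn all pairs $(o,\delta)$ with $o$ a rational point and $1/\delta$ a positive integer.

*Task $(o,\delta)$.* Find a vertex $x^*$ of $P$ farthest from $o$. If $B(x^*,\delta)\not\subset D$, pass to the next task. Otherwise perform a *round* of cuts near $x^*$ and repeat.

A round consists of *stages*, each of which at least doubles the scale of the cuts. This section gives the rules used within a stage. They are assembled in Section 3.

**Lemma 2.1.** Let $B(v,\delta)\subset D$.

(i) If the normal cone contains $B(u,\varrho)$, then $\ell(y)<0$ whenever all $s_i(y)\ge0$ and $u\cdot(y-v)<\delta\varrho$.

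(ii) If the unit gradients of the $s_i$ have determinant $\Delta$, the distance from $v$ to $\{\ell=0\}$ is at least $\delta|\Delta|/n$.

(iii) For every $k$ we have $\ell=\sum_{i\ne k}\mu_is_i-\varphi$, where $\mu_i\ge0$ and $\varphi$ is affine and positive on $D$, with $\varphi(v)=1$.

**Proof.** Part (i) follows from $u\cdot e_i\ge\varrho$, and (ii) from $|\nabla\lambda_i|\le1/|\Delta|$. In (iii) take $\varphi=1$ if $t_k=\infty$. Otherwise let $\varphi=1-\sum\psi_i\lambda_i$ support $D$ at $v+t_ke_k$. Then $\psi_i\le1/t_i$, with equality for $i=k$. □

We call (iii) *eliminating* $s_k$. It is a form of the known relation between intersection cuts and disjunctive cuts [2]. The next lemma describes the regions of Macbeath [8].

**Lemma 2.2.** Let $z$ be interior to a convex body $K$ of dimension at most four. There are a Euclidean norm, the *norm at $z$*, and a vector $d$ with $|d|\le4$, such that

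$$B(z,1/8)\subset K,\qquad |y-z|\le1+d\cdot(y-z)\quad(y\in K).\tag{2.2}$$

In particular, $z\pm e\in K$ implies $|e|\le1$.

**Proof.** By John's theorem [7], in a suitable norm the polar of $K-z$ lies between the closed balls of radii 1 and 4 about a point $-d$. The polar contains $0$, and both assertions follow. □

*Conventions*

Let $n=4$, and let $\Lambda$ be a sufficiently large parameter. There will be at most $\Lambda^{15}$ constraints. Positive constants $c,C$, and those implied by $O(\cdot)$ or by "bounded", do not depend on $\Lambda$. We use three terms:

- *few* means $O(\log^3\Lambda)$;
- *tame* means at least a fixed negative power of $\log\Lambda$;
- *negligible* means $O(\Lambda^{-c})$.

The sign $\approx$ denotes equality up to a negligible error, uniformly on bounded sets. We shall use that a bounded convex set of volume $V$ contains a ball of radius $cV$.

*Cutting along a polygon*

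Let $h$ be a constraint. Give $H=\{h=0\}$ a Euclidean norm and put $Q=P\cap H$. A cut *in $H$* is one whose basis contains $h$. Its restriction to $H$ is a Tuy cut of $Q$. In this subsection balls, gradients and bases are taken in $H$.

The *depth* of a cut made at $v$ is the distance in $H$ from $v$ to its zero set. The cut is *long* if $\ell(v+t(y-v))<0$ whenever $y\in Q$, $t\ge0$ and $t|y-v|\le\Lambda^{1/3}$.

A small generic relaxation of the constraints makes $Q$ simple. It *selects* an optimal basis of $Q$ for almost every direction, and any two constraints belong to at most two selected bases.

**Lemma 2.3.** Let few constraints be marked. Suppose that, for a bounded set of directions of volume at least $\Lambda^{-1/4}$, the selected bases contain two marked constraints and their vertices satisfy $B(v,c\Lambda)\subset D$. Then one of these bases gives a long cut.

**Proof.** There are $O(\log^6\Lambda)$ such bases. One of their normal cones therefore contains a ball of radius $\Lambda^{-1/2}$ with bounded centre. Apply Lemma 2.1(i). □

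**Lemma 2.4.** Let $r,R$ and $\kappa\le r/2$ be positive constants. Let few constraints be marked, and let the others, called plain, define a bounded set. Suppose that $p\in Q$, that the plain constraints are nonnegative on $B(p,r)$, and that $B(p,c\Lambda)\subset D$. Let $U\subset\{1/2\le|u|\le2\}$ be a ball of radius at least $\Lambda^{-1/15}$ such that

$$u\in U,\ y\in Q,\ u\cdot y\le u\cdot p\quad\Longrightarrow\quad |y-p|\le R,\ \ u\cdot(p-y)\le\kappa/8.\tag{2.3}$$

Let $V$ be the set of vertices of $Q$ minimizing some $u\in U$. Then we can make $O(1)$ cuts in $H$, within $5R$ of $p$, with the following properties.

(a) Except for a possible final long cut, each basis consists of one fixed marked constraint $a$ and two constraints which are plain or are earlier cuts of the sequence. The zero set of $a$ is within $\kappa$ of $p$. Together with two plain constraints, $a$ forms an optimal basis for some $u\in U$.

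(b) All cuts but the last are nonnegative on $B(p,\kappa)$. All but the last two have negligible depth.

(c) If the last cut is not long, it has depth at least $r/5$, is negative somewhere on $B(p,\kappa)$, and is made within $2\operatorname{diam}V$ of $V$. In this case all earlier cuts have negligible depth.

**Proof.** Give the constraints unit gradients. If $u=\sum\mu_i\nabla s_i\in U$ for an optimal basis at $y$, then $\sum\mu_i\ge1/2$ and $\sum\mu_is_i(p)=u\cdot(p-y)\le\kappa/8$. So the basis contains a constraint with $s(p)\le\kappa/4$. Call such a constraint *near*; it cannot be plain. This remains true after cuts which keep $p$.

By Lemma 2.3 we may assume that half of $U$ selects bases with exactly one marked constraint. One near constraint $a$ then accounts for a volume of $\Lambda^{-1/5}$ times a tame factor. Let $\Pi$ be the polygon defined in $\{a=0\}$ by the plain constraints.

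The polygon contains the disc of radius $\kappa/2$ about the projection of $p$, also after cuts which are nonnegative on $B(p,\kappa)$. Hence, at a vertex within $5R$ of $p$ with exterior angle $\alpha$, the gradients of $a$ and of the two edge constraints have determinant at least $c\alpha$ in absolute value. If we meet such a vertex in $Q$ with $\alpha\ge\Lambda^{-1/2}$, its cut is long by Lemma 2.1(ii). We then make it and stop.

Give each vertex of $\Pi$ as weight the volume of the above directions for which it is the unique minimizer on $Q$. The weight is $O(\alpha)$, hence $O(\Lambda^{-1/2})$. Each marked constraint removes one arc from $\partial\Pi$. The vertices of positive weight can therefore be covered by few arcs which lie in $Q$, have their ends in $V$ and turn by at most one radian.

One of these arcs has a vertex with $\alpha\ge\Lambda^{-16}$ and with weight at least $\Lambda^{-1/4}$ on each side of it. The arc has length at most $2\operatorname{diam}V$. Make the first cut at that vertex. After each cut proceed as follows.

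1) If the cut is negative somewhere on $B(p,\kappa)$, stop.

2) Otherwise, suppose that an end of the arc has been removed. Then one whole side has been removed. For the directions of that side, every optimal basis now contains one of our cuts. It also contains a near constraint, which is not one of our cuts. Mark the cuts, make the long cut given by Lemma 2.3, and stop.

3) Otherwise the cut has created an edge joining two points of the arc, and has removed the preceding such edge entirely. Cut next at an end $v'$ of the new edge.

In case 3, let $v$ be the vertex just removed, $\alpha$ its angle and $b$ its distance from the line of the new edge. Lemma 2.1(ii) in the plane gives $b\ge c\Lambda\alpha$. The plain edge constraint at $v'$ is satisfied by $v$, so the exterior angle at $v'$ is at least $b/|v-v'|\ge cb$. The angles thus grow by a factor $c\Lambda$, and there are $O(1)$ steps. Also $b$, which bounds the depth, is $O(\Lambda^{-1/2})$ unless the next cut is long.

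It remains to estimate the last depth. Eliminating $a$ from a cut of type (a), scaled as in (2.1), shows that $\ell\ge-2$ at bounded distance from $p$ wherever the other two constraints hold. If the depth is $b$, then $|\nabla\ell|=1/b$. So, for balls at bounded distance,

$$\text{if these two constraints hold on }B(y,\varrho),\text{ then }\ell\ge0\text{ on }B(y,\varrho-2b).\tag{2.4}$$

Starting from $B(p,r)$, this shows that a cut in case 1 has depth at least $r/5$. □

*The setting of a stage*

Let $K$ be an earlier polytope, whose constraints we call *old*. Let $P$ arise from $K$ by few *new* constraints. We assume (2.2) with $z=0$, and

$$B(0,\Lambda)\subset D,\qquad B(0,1/32)\subset P.$$

A point $y$ is *$\sigma$-deep* if $B(y,\sigma)\subset K$. We fix a bounded segment $I$ which starts at $0$ and consists of $(1/32)$-deep points.

The aim is a cut which is negative somewhere on $B(0,1/32)$. We call it *successful*. **All statements about a stage are made with the proviso "unless a successful cut occurs".**

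We may thus scale all constraints so that $s(0)=1$. Their gradients are bounded, and old constraints are at least $c\sigma$ at bounded $\sigma$-deep points. For a cut made at a bounded vertex $v$ put $\eta=-\ell(v)$. A function $\varphi$ as in Lemma 2.1(iii) has gradient $O(1/\Lambda)$. So on bounded sets, for each $k$,

$$\ell+\eta=\sum_{i\ne k}\mu_is_i+O(1/\Lambda),\qquad \mu_i\ge0,\quad 1\le\sum\mu_i\le C.\tag{2.5}$$

The *slope* $\gamma(s)$ is the norm of the gradient of $s$ restricted to $H$. Let $\ell$ be a cut in $H$, and let its three basis constraints other than $h$ be at least $\pi\ge0$ at a bounded point $y\in H$. Eliminating $h$ gives

$$C\gamma(\ell)\ge\ell(y)+\eta\ge\pi-O(1/\Lambda).\tag{2.6}$$

Call a bounded point $y\in Q$ *clear* if all constraints except $h$ have tame values at $y$. For a long cut, $\ell(y)+\eta$ is negligible. By (2.6), therefore,

$$\text{a long cut is successful if }Q\text{ has a clear point }y.\tag{2.7}$$

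Here "long" may refer to any norm in which $|y-v|=O(1)$.

A cut $h$ has *margin* $\pi$ if $h\le-\pi$ at some point of $I$ which belonged to $P$ just before the cut. Then $\eta\ge\pi$. If $\pi\le1$, it follows that just after the cut

$$\text{all other constraints are at least }\pi/2\text{ at }x=I\cap H\text{ and at }v/(1+\eta)\in H.\tag{2.8}$$

Put $\omega(t)=\min(t^2,t)$. A point $v$ of a convex set $X$ is an *$(L,\varepsilon)$-corner* if $|v|\le L$ and some affine $\chi$ satisfies

$$|\nabla\chi|\le L,\qquad\chi(v)=0,\qquad\chi(y)\ge\omega(|y-v|)/L-\varepsilon\quad(y\in X).$$

For small $\varepsilon$, by convexity, it suffices to check this for $|y-v|\le1$, at the price of doubling $L$. We need two facts.

(C1) A compact convex $X\subset K$ containing a bounded point has a $(C,0)$-corner $x_0$ with $\chi(y)=\theta\cdot(y-x_0)$ and $|\theta-d|\le1/4$. Indeed, let $x_0$ minimize $d\cdot y-\frac14\sqrt{1+|y|^2}$ on $X$, and let $\theta$ be the gradient of this function at $x_0$. Note that $\theta\cdot y\ge\frac34|y|-1$ on $K$.

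(C2) Let $H$ meet $I$, and let $v$ be an $(L,\varepsilon)$-corner of $K\cap H$ with $\varepsilon$ small. If $|\nabla(\ell-h)|\le\varepsilon$, then any point of $K\cap\{\ell=0\}$ within $\varepsilon$ of $v$ is a $(C_L,C_L\varepsilon)$-corner of that set. Indeed, since $H$ contains a deep point, a bounded $y\in K$ is within $C|h(y)|$ of $K\cap H$.

*The ridge step*

**Lemma 2.5.** Let $\sigma\le1/64$ be a constant, and let $Q$ have a clear $\sigma$-deep point $\tilde x$. Let $p$ be a bounded $\sigma$-deep point of the relative boundary of $Q$. Let $\gamma$ be tame, and suppose that every constraint other than $h$ with a zero in $H$ within $1/\log\Lambda$ of $p$ has slope at least $\gamma$. Then we can make $O(1)$ cuts in $H$ such that:

(a) All but the last have $\eta\approx0$ and are nonnegative at bounded $\sigma$-deep points of $H$.

(b) The last cut satisfies $\gamma(\ell)\ge c\gamma$, and $\ell\le-\lambda\gamma(\ell)$ on $B(p,\lambda)\cap H$ for a constant $\lambda>0$.

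(c) If $\gamma(\ell)\le\min(A\gamma,c)$, the last vertex is an $(L,\varepsilon)$-corner of $K\cap H$ with negligible $\varepsilon$. Here $L$ depends on $A$, $\sigma$ and the bounds on $p$ and $\tilde x$.

**Proof.** Let $a_0$ vanish at $p$ and be nonconstant on $H$. Let $\nu$ be its unit gradient in $H$. Put $X=K\cap H\cap\{a_0=0\}$ and $\xi=\Lambda^{-1/15}$. Directions are projected onto $H$. The new constraints are marked.

We first show that *every bounded $y\in X$ is within $O(\xi)$ of $Q$*, unless a long cut is available. Moving $y$ towards $p$, we may assume that it is $\sigma\xi$-deep. Put

$$y_t=p+t(y-p),\qquad m(t)=\max_{s\ne h}\frac{-s(y_t)}{s(\tilde x)},\qquad y_t^*=\frac{y_t+m(t)\tilde x}{1+m(t)}\qquad(0\le t\le1).$$

The function $m$ is convex and nonnegative, and only new constraints attain the maximum. At $t=0$ it is attained by $a_0$, whose term is identically zero. The point $y_t^*$ lies in $Q$ and is $\sigma\xi$-deep, and the maximizing constraints vanish there. If $m(1)\le\xi$, we are done.

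Otherwise, at some $t$, two maximizing terms have derivatives differing by at least $\xi$ times a tame factor. Evaluate the gradients of these two constraints on $\tilde x-y_t^*$ and on $y-p$. This shows that their unit gradients $\nu_1,\nu_2$ span an area $\beta$ of at least $\xi$ times a tame factor. Let $\nu_3$ be a unit vector in $H$ orthogonal to both, put $\tau=\xi\beta/\log^4\Lambda$, and consider

$$u=\mu_1\nu_1+\mu_2\nu_2+\tau(d+\mu_3\nu_3),\qquad \mu_1,\mu_2\in[1,2],\quad|\mu_3|\le\tfrac12.$$

These directions have volume $\beta\tau\ge2\Lambda^{-1/4}$. A minimizer $v$ of $u$ on $Q$ satisfies $(d+\mu_3\nu_3)\cdot(v-y_t^*)\le0$. So $v$ is bounded by (2.2), and $u\cdot(y_t^*-v)=O(\tau)$. The multipliers of the unit gradients of old constraints are therefore $O(\tau/\xi)$.

If the basis has at most one new constraint, $u$ thus lies within $O(\tau/\xi)$ of one of few lines. Each line accounts for a fraction $O(\tau/(\xi\beta))$ of the directions. So at least half of the directions select two new constraints. Lemma 2.3 gives a long cut, which is successful by (2.7). The claim is proved.

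Now take $x_0,\theta$ for $X$ as in (C1). Put $p^+=p+\kappa_1(p-x_0)$, with a constant $\kappa_1>0$ so small that $p^+$ is $\sigma/2$-deep. Choose $p',x_0'\in Q$ within $O(\xi)$ of $p^+,x_0$. Let $U$ be the ball of radius $\xi$ about $\nu+\sqrt\xi\,\theta$.

Let $y'$ be $p'$ or $x_0'$. If $u\in U$, $y\in Q$ and $u\cdot y\le u\cdot y'$, then

$$\nu\cdot(y-p)+\sqrt\xi\,\theta\cdot(y-y')\le C\xi(1+|y|).$$

The first term is nonnegative. Hence $y$ is bounded and within $O(\sqrt\xi)$ of $X$, and $\theta\cdot(y-y')\le C\sqrt\xi$. Taking $y'=p'$ verifies (2.3) at $p'$. Taking $y'=x_0'$ shows that all points of $V$ are $\approx x_0$.

Apply Lemma 2.4 at $p'$ with $r=\sigma/3$ and $\kappa=\kappa_1r/10$. In the optimal basis containing $a$, the old multipliers are $O(\sqrt\xi)$. So the unit gradient of $a$ is $\approx\nu$, and its zero set passes at negligible distance from $x_0$ and $p$. Thus $\gamma(a)\ge\gamma$.

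Suppose the last cut is long. The earlier cuts have tame slopes, by (2.6) at $\tilde x$, and are nonnegative on $B(p',\kappa)\cap H$. So $p'+c(\tilde x-p')$ is clear for small $c$, and the last cut is successful.

Otherwise (a) follows from (2.4). Apply (2.5) to all cuts of the sequence, eliminating first $h$ throughout and then $a$ throughout. For the last cut, made at $v\approx x_0$, this gives

$$\ell+\eta\approx\alpha a+o_1\approx\alpha'h+o_2.\tag{2.9}$$

Here $\alpha,\alpha'\ge0$, the $o_i$ are nonnegative combinations of old constraints, and $\alpha+o_1(0)\approx1+\eta$. Evaluation at $p+\sigma\nu/2$ yields, up to negligible errors,

$$\alpha\gamma+o_1(0)\le C\gamma(\ell),\qquad o_2(0)\le C\gamma(\ell).$$

In particular $\gamma(\ell)\ge c\gamma$. By Lemma 2.4(c),

$$(1+\kappa_1)\ell(p)\approx\ell(p')+\kappa_1\ell(v)\le-\kappa\gamma(\ell),$$

which proves (b).

Under the hypothesis of (c) we have $\alpha\ge1/2$. The function $\psi=(o_1+o_2)/\gamma$ is nonnegative on $K$, has gradient $O(A)$, and satisfies $\psi(v)\approx0$. On $H$ we have $o_2-o_1\approx\alpha a$. So on bounded parts of $K\cap H$ we get $\psi\ge c\operatorname{dist}(\cdot,X)$, up to a negligible error. Consequently, for large $C$,

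$$\chi(y)=\theta\cdot(y-v)+C(\psi(y)-\psi(v))$$

shows that $v$ is a corner as required. □

Below, $w\le w_0$ is a positive constant, where $w_0$ is a small absolute constant. We put $x=I\cap H$ and $B_w=B(x,w)\cap H$.

Suppose that the last cut $h$ has tame margin $\pi\le1$ and that $B_{2w}\not\subset Q$. By (2.8), Lemma 2.5 applies at the boundary point nearest to $x$, with $\gamma=\pi/(6w)$. So, for an absolute constant $c_0$,

$$\text{if }B_{2w}\not\subset Q,\text{ one ridge step gives a cut of margin }c_0\pi/w.\tag{2.10}$$

**Lemma 2.6.** Let $x$ be clear and $B_w\subset Q$. Let a cut $\ell_1$ in $H$ now be made which is negative somewhere on $B_w$. Suppose that $\ell_1$, and all constraints other than $h$ with a zero in $B_{2w}$, have slope at least a tame $\gamma$. Then $\ell_1$, or the last cut of one further ridge step, is a cut $\ell$ with a margin $\pi'$ such that

$$\pi'\ge c\gamma,\qquad|\nabla(\ell-h)|\le C\pi'.$$

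**Proof.** The function $\ell-h$ is linear and equals $\ell$ on $H$, so its gradient is $O(|\ell(x)|+\gamma(\ell))$. If $\ell_1(x)\le-w\gamma(\ell_1)/2$, take $\ell=\ell_1$ and $\pi'=-\ell_1(x)$.

Otherwise let $p\in B_w$ be the zero of $\ell_1$ nearest to $x$. Moving from $x$ by $3w/4$ along the gradient of $\ell_1$ in $H$ gives a clear point. Make a ridge step at $p$, with last cut $\ell$. Then $\ell(x)\le-\lambda\gamma(\ell)$. If $\ell_1(x)\ge0$, take $\pi'=-\ell(x)$.

If $\ell_1(x)<0$, then $p\in B_{w/2}$, and no constraint but $h$ and $\ell_1$ vanishes near $p$. So $\gamma(\ell)\ge c\gamma(\ell_1)$ with an absolute $c$. Put $b=\lambda\gamma(\ell)/2$. For small $w_0$, all constraints preceding $\ell$ are at least $-b$ at $x$. Hence they hold at $x/(1+b)$, and we take $\pi'=-\ell(x/(1+b))$. □

*The sweep*

**Lemma 2.7.** Given $w,L$, there are $c,C_1$ such that the following holds for every sufficiently small constant $\varepsilon$. Let $x$ be clear, let $B_{2w}\subset Q$, and let $v'$ be an $(L,\varepsilon)$-corner of $Q$. Let $\gamma\le1$ be tame. Suppose that every new constraint other than $h$ with a zero in $H$ within $C_1\sqrt\varepsilon$ of $v'$ has slope at least $\gamma$.

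Then we can make $O(\log\Lambda)$ cuts in $H$, ending with the first one which is negative somewhere on $B_w$. All have slope at least $c\gamma$, and all but the last are at least $c\gamma$ at $x$. Each is made within $C_1\sqrt\varepsilon$ of $v'$, unless a bounded $(\varepsilon/32)$-deep point of $H$ has already been removed.

**Proof.** Let $Q_0$ be the initial $Q$, and let $W$ be the set of new constraints other than $h$ with slope less than $\gamma$. We stop as soon as a cut is negative somewhere on $B_w$.

The directions within $\varepsilon$ of $\nabla\chi$ are covered by at most $\Lambda^{45}$ normal cones. Choose the basis covering the largest volume, at a vertex $v_0$. Change $\nabla\chi$ by at most $\varepsilon$ and add a constant, so that $\chi\ge0$ on $Q_0$ and $\chi(v_0)=0$. On $Q_0$, the inequality $\chi(y)\le C\varepsilon$ still implies $|y-v'|=O(\sqrt\varepsilon)$, and $\chi(y)\le C$ implies that $y$ is bounded. Cut at $v_0$.

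For a cut at a bounded vertex $v$ which does not stop the process, put

$$\rho=\eta/\ell(x),\qquad t'=\rho/(2+2\rho).$$

Then $\rho\le C$, and the cut removes $v+t'(x-v)$. For the first cut, $t'\ge\Lambda^{-46}$ by Lemma 2.1(i). Starting with $t=t'$, we maintain $v_0\in Q_0$ and $t$ such that

$$v_0+t(x-v_0)\notin P,\qquad\chi(v_0)\le t\chi(x).\tag{2.11}$$

Put $t^+=\min(2t,1)$ and $q=v_0+t^+(x-v_0)$. Use the norm $\|\cdot\|$ of $Q_0$ at $q$, with its vector $d_q$. Its unit ball is bounded in the norm of the stage, by (2.2). Since $Q_0\supset B(q,tw)\cap H$, we also have $\|e\|\le|e|/(tw)$.

While $q\in P$, let $p$ be the point where the segment from $q$ to $v_0$ leaves $P$. Let $\nu$ be the unit gradient of a constraint responsible for this. Then $\|p-q\|\le C$, and $Q_0$ contains the ball of radius $1/16$ about $p$ in this norm. By (2.2), the ball of radius $\tau/2$ about $\nu+\tau d_q$ satisfies (2.3) with $\kappa=1/32$, for a small constant $\tau$. Apply Lemma 2.4, marking $W$ and the cuts of the sweep.

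Each application removes all points of $Q$ within a constant distance of its last vertex, and all vertices satisfy $\|v-q\|\le C$. So after $O(1)$ applications $q$ is removed. We then replace $t$ by $t^+$, which preserves (2.11).

For these vertices $q-c(v-q)\in Q_0$. Hence

$$\chi(v)\le C\chi(q)\le A_0t\chi(x)$$

for a constant $A_0\ge2$. If some cut has $t'\ge A_0t$, we interrupt the work and replace $(v_0,t)$ by $(v,t')$. This also preserves (2.11).

Thus $t$ at least doubles after every $O(1)$ cuts, until the process stops. Moreover $\rho\le Ct$, where $t$ is the value after the cut. So there are $O(\log\Lambda)$ cuts, and $\sum\rho\le C$.

While $t\le\varepsilon$, the vertices are within $C_1\sqrt\varepsilon$ of $v'$. When $t>\varepsilon$, the removed point in (2.11) is $(\varepsilon/32)$-deep. This proves the last assertion.

A constraint of $W$ cannot be the constraint $a$ of Lemma 2.4, because it holds on $Q_0$. It can thus occur only in the basis of a long cut, and only when $t>\varepsilon$. Then $\|x-v\|=O(1)$, and the cut is successful by (2.7).

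We may therefore assume that $W$ is never used. The remaining initial constraints other than $h$ are at least $c\gamma$ at $x$. By (2.6), each cut but the last divides this lower bound by at most $1+\rho$, up to an error $O(1/\Lambda)$. Since $\sum\rho\le C$, the bound stays above $c\gamma$. The slopes are estimated by (2.6) as well. □

## 3. CONVERGENCE OF THE METHOD

**Theorem 1.** Let $n\le4$, let $S\subset R^n$ be a polytope, and let $g:R^n\to R$ be convex. Suppose that $\operatorname{co}F$ has an interior point. Then there is a sequence $S=P_0\supset P_1\supset\cdots$ in which each polytope arises from its predecessor by the Tuy cut (2.1) of a basis at one of its vertices, and which either ends with $\operatorname{co}F$ or converges to $\operatorname{co}F$ in the Hausdorff metric.

Consequently, for every linear $f$, the bounds $\min_{P_k}f$ tend to the optimal value of (R). If (R) has a unique solution, the minimizers tend to it.

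We first combine the rules of Section 2.

**Lemma 3.1.** There is a constant $\pi_*>0$ with the following property. If the last cut $h$ of a stage has tame margin $\pi\le\pi_*$, then $O(\log\Lambda)$ further cuts lead to a successful cut or to a cut of margin $2\pi$.

**Proof.** *Using a corner.* We claim that for all constants $A,L$ there is $\varepsilon(A,L)>0$ as follows. If the last cut has a sufficiently small tame margin $\pi'$, and its point $v/(1+\eta)$ is an $(L,\varepsilon)$-corner of its facet, then margin $A\pi'$ can be reached.

Choose $w\le\min(w_0,c_0/A)$. By (2.10) we may assume that the facet contains $B_{2w}$. By (2.8), Lemma 2.7 applies with $\gamma=\pi'/(2C_1\sqrt\varepsilon)$. Lemma 2.6 then gives margin $c\pi'/\sqrt\varepsilon$, where $c$ depends only on $w$ and $L$. The claim follows.

*Finding a corner.* Return to $h$. Fix $w\le\min(w_0,c_0/2)$. By (2.10) we may assume $B_{2w}\subset Q$. By (2.8), every constraint other than $h$ with a bounded zero in $H$ has slope at least $c\pi$. Take a corner $x_0$ of $K\cap H$ as in (C1), and put $y_0=x_0+\varepsilon_1(x-x_0)$. The constant $\varepsilon_1$ is chosen below.

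If $y_0\in Q$, it is a $(C,C\varepsilon_1)$-corner of $Q$. Start the sweep there with $\gamma=c\pi$. Interrupt it if, before it ends, a deep point as in the last assertion of Lemma 2.7 has been removed. There are two cases.

(I) The sweep ends without interruption. Its last cut is made within $C\sqrt{\varepsilon_1}$ of $x_0$. Lemma 2.6 applies with $\gamma=c\pi$, where $c$ does not depend on $\varepsilon_1$.

(II) The sweep is interrupted, or $y_0\notin Q$. Now a bounded $c\varepsilon_1$-deep point $y_1\in H$ lies outside $Q$. Also $B_w\subset Q$, and all constraints but $h$ are at least $c\pi$ at $x$.

In this case make a ridge step where the segment $[x,y_1]$ leaves $Q$, and repeat until a cut is negative somewhere on $B_w$. Each step advances by a constant distance, so there are $O(1)$ steps. By Lemma 2.5 and (2.6), each step but the last reduces the lower bound at $x$ by at most a constant factor. So Lemma 2.6 applies with $\gamma=c\pi$, where $c$ now depends on $\varepsilon_1$.

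In both cases Lemma 2.6 yields a cut $\ell$, made at a vertex $v$, with margin $\pi'\ge c\pi$. If $\pi'\ge2\pi$, we are done. Otherwise $|\nabla(\ell-h)|$, $\gamma(\ell)$ and $\eta$ are all $O(\pi)$.

If $\ell$ is the last cut of the sweep in case (I), then (C2) shows that $v/(1+\eta)$ is a $(C,C(\sqrt{\varepsilon_1}+\pi))$-corner of the new facet. None of these constants depends on $\varepsilon_1$. We fix $\varepsilon_1$ so small that, for small $\pi$, the claim raises $\pi'$ to $2\pi$.

Otherwise $\ell$ comes from a ridge step. By Lemma 2.5(c) and (C2), the point $v/(1+\eta)$ is a $(C,C\pi)$-corner, with $C$ depending on the fixed $\varepsilon_1$. The claim again raises $\pi'$ to $2\pi$, provided that $\pi_*$ is small enough. □

**Proof of Theorem 1.** If $n<4$, replace $S$ by $S\times[0,1]^{4-n}$ and $D$ by $D\times R^{4-n}$. The additional edges have $t_i=\infty$, so the cuts are unchanged. Thus let $n=4$. Every polytope that occurs contains $\operatorname{co}F$, and hence a ball of a fixed radius $r_0$.

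Fix a task $(o,\delta)$, and take $\Lambda$ large in terms of $S,o,\delta,r_0$ and the present number of constraints. Let $K$ be the polytope at the start of a round, with $B(x^*,\delta)\subset D$. We show that *at most $\log^3\Lambda$ cuts remove a volume of at least $\Lambda^{-13}$.*

Since $x^*$ is farthest from $o$,

$$(o-x^*)\cdot(y-x^*)\ge|y-x^*|^2/2\qquad(y\in K).\tag{3.1}$$

The directions within $\Lambda^{-3}$ of $o-x^*$ are covered by at most $\Lambda^{60}$ normal cones. One of these contains a ball of such directions of radius $c\Lambda^{-72}$. Make the first cut at its vertex $v_0$. By (3.1), $|v_0-x^*|\le2\Lambda^{-3}$.

Let $z$ be the centre of a ball of radius $r_0$ in $K$, and put

$$z_k=v_0+2^k\Lambda^{-73}(z-v_0),\qquad k=0,\dots,\bar k,$$

where $\bar k$ is the largest $k$ with $2^k\le\Lambda^{70}$. Let $E_k$ be the ball of radius $1/16$ about $z_k$ in the norm of $K$ at $z_k$.

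Each $E_k$ is contained in $K$ and symmetric about $z_k$. By (3.1) it lies within $O(\Lambda^{-3/2})$ of $x^*$. Hence the ball of radius $\Lambda$ in the norm at $z_k$ lies in $D$. The same symmetry and Lemma 2.1(i) show that the first cut removes $E_0$. Lemma 2.2 gives $\operatorname{vol}E_{\bar k}\ge c\Lambda^{-12}$.

Call a cut *$k$-significant* if it removes from $P\cap E_k$ a volume of at least $\operatorname{vol}E_k/\log^4\Lambda$. Let $k$ be the largest index for which a significant cut has occurred. Each time $k$ takes a new value we begin a new stage, and at $k=\bar k$ we end the round.

In the stage we use the norm at $z_{k+1}$, with this point as origin. No cut has been $(k+1)$-significant, so only a fraction $O(1/\log\Lambda)$ of $E_{k+1}$ has been removed. By convexity, $B(0,1/32)\subset P$. For the same reason, the stage ends no later than at a successful cut.

We have $z_k=v_0/2$ and $\pm v_0\in K$. Thus $|z_k|\le1/2$ and $B(z_k,1/16)\subset K$. By Lemma 2.2, the set $E_k$ is bounded, contains $B(z_k,1/256)$ and consists of $(1/32)$-deep points. The part of it removed by the last cut therefore contains a ball of tame radius. Let $I$ join $0$ to the centre of this ball. The last cut then has tame margin, and all assumptions on a stage hold.

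Apply Lemma 3.1 repeatedly. After $O(\log\log\Lambda)$ applications the margin reaches $\pi_*$. Each further application, made with $\pi=\pi_*$, divides the length of $I\cap P$ by at least $1+\pi_*$. So a successful cut occurs after $O(1)$ more applications.

There are $O(\log\Lambda)$ stages. The round therefore takes $O(\log^2\Lambda\,\log\log\Lambda)\le\log^3\Lambda$ cuts, and the new constraints are indeed few throughout. Its last cut removes a volume of at least $\Lambda^{-13}$, as asserted.

The task consequently ends after at most $\Lambda^{13}\operatorname{vol}S$ rounds. The number of constraints stays below $\Lambda^{15}$, as assumed.

Finally, let $P_\infty\supset\operatorname{co}F$ be the intersection of all the polytopes. Fix a rational $o$ and let $\delta\to0$. The vertices $x^*$ ending the tasks $(o,\delta)$ have a cluster point. It lies in $S\setminus D=F$ and is a farthest point of $P_\infty$ from $o$. Thus every closed ball with rational centre which contains $F$ also contains $P_\infty$. These balls intersect in $\operatorname{co}F$, so $P_\infty=\operatorname{co}F$. The remaining assertions follow by compactness. □

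**Remark.** The dimension enters through Lemma 2.4: in $R^4$ two facets meet in a polygon, whose exterior angles can be enlarged by a bounded number of cuts. The interior point of $\operatorname{co}F$ ensures that every round removes a definite volume. We do not know whether either restriction is necessary.
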